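# Sharp Comparison of Isotonic and Nearly-Isotonic Regression on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly-isotonic regression replaces order constraints by a penalty. We ask how much it can gain over isotonic regression when the constraints are true. For every partial order on $s$ points, every data vector and every penalty, the Euclidean error of isotonic regression is at most $1/\sin(\pi/s)$ times that of nearly-isotonic regression, and this constant is attained. A gain is impossible exactly when the order is a disjoint union of chains. On the square bimonotone grid, the largest ratio of quadratic risks has order $s^2$ for arbitrary noise and $s^{3/4}$ for symmetric noise. Up to logarithmic factors, it has order $s^{3/4}$ for Gaussian noise and $s^{1/2}$ for independent Gaussian noise with unequal variances. None of these gains is visible in the limiting distribution at a fixed signal.

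## 1 Introduction

A signal on the nodes of a directed graph is often known to increase along the edges. A preliminary estimate can then be corrected by imposing the order or by charging for its violations. The second method is usually seen as insurance against a wrong order, with some accuracy lost when the order is right. We show that it can be far more accurate even when the order is right, and we determine by how much.

Let $\preceq$ be a partial order on a set $\mathcal I$ of $s\ge2$ points. Let $G=(\mathcal I,E)$ be its Hasse diagram: $(p,p')\in E$ if $p\prec p'$ and no point lies strictly between them. The incidence matrix $D$ is defined by $(D\beta)_{(p,p')}=\beta_p-\beta_{p'}$. The isotonic vectors form the cone $K=\{\beta:D\beta\le0\}$. An *upper set* is a set that no edge leaves, and the *height* $h$ is the largest number of points in a chain. We write $x(S)=\sum_{p\in S}x_p$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants whose values may change.

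Our main example is the grid $\{1,\dots,N\}^2$ with the bimonotone order of Beran and Dümbgen (2010), in which $(i,j)\preceq(i',j')$ if $i\le i'$ and $j\le j'$. We call $i$ the column and $j$ the row, so that edges point right and up.

The isotonic regression of $y\in\mathbb R^s$ is its projection $T_\infty(y)$ onto $K$. The general theory is in Robertson et al. (1988). Limiting distributions on discrete supports were obtained by Jankowski and Wellner (2009) and Anevski and Pastukhov (2018).

For $0\le\lambda<\infty$, the nearly-isotonic regression of $y$ is
$$
T_\lambda(y)=\arg\min_{\beta\in\mathbb R^s}\ \frac12\|y-\beta\|^2+\lambda\sum_{(p,p')\in E}(\beta_p-\beta_{p'})_+ . \tag{1}
$$
It was introduced on a chain by Tibshirani et al. (2011). Minami (2020) proved risk bounds for piecewise monotone signals, and Pastukhov (2024) studied the estimator on general graphs with an added fusion penalty. Pastukhov (2025) derived its limiting distribution and showed that it preserves the sum of the data and stays within their range.

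The two estimators coincide for large $\lambda$. Chatterjee and Ghoshal (2026, Lemma 1.5) show that $\lambda>s(\max y-\min y)$ suffices; see also Pastukhov (2026). These results do not compare the errors for smaller penalties.

The closest work on such comparisons is Al-Ghattas (2026). He constructs nested compact convex sets, both containing the signal, for which projection onto the smaller set has the larger risk. That paper establishes the existence of such reversals. We obtain their sharp size for order constraints and the relaxation (1), a question that to our knowledge has not been considered.

## 2 Statement of the problem

Following Pastukhov (2025), suppose that a base estimator of an isotonic signal $\mathring\beta$ satisfies $n^q(\hat\beta_n-\mathring\beta)\xrightarrow{d}\psi$, where $q>0$ and the law of $\psi$ is arbitrary. Take $\lambda_n=n^{-q}\lambda$. (The condition in that paper is printed in terms of $\lambda_n/n^q$. For the criterion (1), the relevant quantity is $n^q\lambda_n$.)

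The limit of $n^q(T_{\lambda_n}(\hat\beta_n)-\mathring\beta)$ is the nearly-isotonic regression of $\psi$ along the edges on which $\mathring\beta$ is constant. If $D_0$ is the incidence matrix of these edges, duality shows that the norm of the limit is
$$
\min_{0\le u\le\lambda}\|\psi-D_0^Tu\|.
$$
This is nonincreasing in $\lambda$. At a fixed isotonic signal, therefore, the limit theory always favours isotonic regression.

That theory discards every edge on which the signal increases strictly. To retain increments comparable to the noise, let $\mathring\beta_n=a\mathbf 1+n^{-q}\theta$ with $\theta\in K$, and assume $n^q(\hat\beta_n-\mathring\beta_n)\xrightarrow{d}\psi$. Translation and scale equivariance, with the continuous mapping theorem, give
$$
n^q\big(T_{\lambda_n}(\hat\beta_n)-\mathring\beta_n\big)\xrightarrow{d}T_\lambda(\theta+\psi)-\theta .
$$
For square integrable $\psi$, put
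$$
R(\lambda)=\mathbb E\|T_\lambda(\theta+\psi)-\theta\|^2,\qquad 0\le\lambda\le\infty .
$$
This is also the exact risk in the model $y=\theta+\psi$. Our question is: **how large can $R(\infty)/R(\lambda)$ be when $\theta$ is isotonic?**

The two examples in Pastukhov (2025) suggest which laws to consider. For cell averages on a grid with unequal replication, $\psi$ has independent centred Gaussian coordinates with unequal variances. For an empirical probability mass function, it is centred Gaussian with dependent coordinates. In both cases $\psi$ is *symmetric*, meaning that $\psi$ and $-\psi$ have the same law.

The table gives the supremum of the ratio over $\theta$, $\lambda$ and the indicated laws. The first entry is exact, and the others are orders of magnitude. A star means that the upper and lower bounds differ by a power of $\log s$.

| Law of $\psi$ | All orders on at most $s$ points | Square grid, $s=N^2$ |
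|---|---|---|
| Arbitrary | $1/\sin^2(\pi/s)$ | $s^2$ |
| Symmetric | $s$ | $s^{3/4}$ |
| Centred Gaussian | $s$ (∗) | $s^{3/4}$ (∗) |
| Independent centred Gaussian | $s^{1/2}$ | $s^{1/2}$ (∗) |

## 3 Comparison of the estimators

We first record the optimality conditions. Call a flow $u\in\mathbb R^E$ *$\lambda$-admissible for $\beta$* if, on every edge $e=(p,p')$,
$$
0\le u_e\le\lambda,\qquad u_e=0\ \text{ if }\beta_p<\beta_{p'},\qquad u_e=\lambda\ \text{ if }\beta_p>\beta_{p'} .
$$
In the last case we say that the edge is *violated*. For $\lambda=\infty$, admissibility forces $\beta\in K$.

We have $\beta=T_\lambda(y)$ if and only if $y-\beta=D^Tu$ for some such $u$. Summing this equation over a set $S$ gives
$$
\beta(S)=y(S)+(\text{flow into }S)-(\text{flow out of }S). \tag{2}
$$
As $T_\lambda$ is a proximal map, both $T_\lambda$ and $I-T_\lambda$ are 1-Lipschitz (Moreau, 1965). If $u$ is $\lambda$-admissible for some vector $\tilde\beta$, then $T_\lambda(\tilde\beta+D^Tu)=\tilde\beta$, and hence
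$$
\|T_\lambda(\theta+z)-\theta\|\le2\|\tilde\beta-\theta\|+\|z-D^Tu\|. \tag{3}
$$
For $\theta\in K$, the choice $\tilde\beta=\theta$, $u=0$ bounds the error by $\|z\|$.

The exact constant comes from a geometric lemma. A *level set* of a vector $x$ is a nonempty proper set of indices of the form $\{i:x_i>t\}$. The proof combines two classical devices: unfolding a path by reflections, and the rotation angle of a Coxeter element (Humphreys, 1990, Chapter 3).

**Lemma 1.** *Let $k\ge2$. If $x,x'\in\mathbb R^k$ have no common level set, and $\bar x$ is the average of $x$, then*
$$
\|x-x'\|\ge\sin(\pi/k)\,\|x-\bar x\mathbf 1\| .
$$

**Proof of Lemma 1.** Centring both vectors does not increase their distance, so assume that both sum to zero. If the segment between them contains $0$, then $\|x-x'\|\ge\|x\|$. Otherwise it suffices to show that their angle $\phi$ is at least $\pi/k$.

Let $x(t)$ be the nondecreasing rearrangement of $(1-t)x+tx'$. For each $a\in\{1,\dots,k-1\}$ there is a time $t\in[0,1]$ with $x_a(t)=x_{a+1}(t)$. Indeed, otherwise the index set of the $k-a$ largest coordinates would be locally constant along the segment, and so would be a common level set.

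Choose one such time for each $a$ and list the times as $t_1\le\dots\le t_{k-1}$. Put $v_j=x(t_j)$, and let $\tau_j$ be the corresponding adjacent transposition, which fixes $v_j$. Sorting preserves norms and does not decrease inner products. Since angles add along the segment,
$$
\sum_j\angle(v_j,v_{j+1})\le\phi .
$$

Put $\sigma_j=\tau_1\cdots\tau_j$ and $\sigma=\sigma_{k-1}$. Then $\sigma_1v_1=v_1$ and $\sigma_{j+1}v_{j+1}=\sigma_jv_{j+1}$. The triangle inequality along the points $\sigma_jv_j$ gives $\angle(v_1,\sigma v_{k-1})\le\phi$. Also $\angle(\sigma v_{k-1},\sigma v_1)\le\phi$. Therefore $\angle(v_1,\sigma v_1)\le2\phi$.

A product of all the adjacent transpositions, each used once, is a $k$-cycle. Its eigenvalues on $\mathbf 1^\perp$ are the $k$th roots of unity other than $1$. Hence $\langle v_1,\sigma v_1\rangle\le\cos(2\pi/k)\|v_1\|^2$, which gives $2\phi\ge2\pi/k$. $\square$

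**Theorem 2.** *For every partial order on $s$ points, every $y\in\mathbb R^s$, every $\lambda\ge0$ and every $\theta\in K$,*
$$
\|T_\infty(y)-T_\lambda(y)\|\le\frac{\operatorname{dist}(T_\lambda(y),K)}{\sin(\pi/s)}, \tag{4}
$$
$$
\|T_\infty(y)-\theta\|\le\frac{\|T_\lambda(y)-\theta\|}{\sin(\pi/s)} . \tag{5}
$$
*For every $s\ge2$, there is an example in which (5) is an equality with both sides positive.*

**Proof of Theorem 2.** Write $\beta=T_\lambda(y)=y-D^Tu$ with $u$ admissible. Put $b=T_\infty(y)$, $\gamma=T_\infty(\beta)$ and $d=\|\beta-\gamma\|$.

The level sets of $\beta$ that are also upper sets are nested, so they divide $\mathcal I$ into successive *layers*. An edge between different layers goes from a lower layer to a higher one. The vector $\beta$ increases strictly along such an edge, so it carries no flow.

Let $f$ be obtained by averaging $\beta$ over each layer. Then $f\in K$ and $u$ is $\infty$-admissible for $f$, so $T_\infty(f+D^Tu)=f$. The Lipschitz property of $I-T_\infty$, applied at $y$ and $f+D^Tu$, gives
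$$
\|\beta-b\|\le\|\beta-f\|. \tag{6}
$$

The restrictions of $\beta$ and $\gamma$ to a layer have no common level set. To see this, suppose that $S$ is one. Since $\gamma$ is isotonic, every edge starting in $S$ ends in $S$ or in a higher layer. The union of $S$ and all higher layers is then both an upper set and a level set of $\beta$. It splits the layer, which is a contradiction.

Apply Lemma 1 on each layer with at least two points and sum the squares. This gives $d\ge\sin(\pi/s)\|\beta-f\|$, and (4) follows from (6).

Next, the projection inequality says that $\|x-\gamma\|^2\le\|x-\beta\|^2-d^2$ for every $x\in K$. Use it with $x=b$ and $x=\theta$. By (4) and the Cauchy–Schwarz inequality,
$$
\|b-\theta\|\le d\cot(\pi/s)+\sqrt{\|\beta-\theta\|^2-d^2}\le\frac{\|\beta-\theta\|}{\sin(\pi/s)} .
$$

For sharpness we use the following observation. Let $\beta$ be any vector for which the edges $(p,p')$ with $\beta_p\ge\beta_{p'}$ form a connected spanning subgraph $E'$, ignoring orientation. Then, for all large $\lambda$,
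$$
y=\beta+\lambda D^T\mathbf 1_{E'}\quad\text{satisfies}\quad T_\lambda(y)=\beta,\qquad T_\infty(y)=\bar\beta\mathbf 1. \tag{7}
$$
The first equality is the optimality condition. For the second, connectivity gives $\beta-\bar\beta\mathbf 1=D^Tv$ with $v$ supported on $E'$, and $v+\lambda\mathbf 1_{E'}\ge0$ for large $\lambda$.

If $s=2$, any isotonic $y\ne\theta$ gives equality in (5). For $s\ge3$, take the zigzag $1\to2\leftarrow3\to4\leftarrow\cdots$. With $\alpha=\pi/s$ and $j_i=2\lceil i/2\rceil-1$, put
$$
\theta_i=-\cos\big(2\lfloor i/2\rfloor\alpha\big),\qquad \beta_i=-\cos\alpha\,\cos(j_i\alpha).
$$
Both sequences are nondecreasing. Moreover, $\theta_i=\theta_{i+1}$ for even $i$, and $\beta_i=\beta_{i+1}$ for odd $i$. Thus $\theta\in K$ and $E'=E$.

Up to signs, each of the families $(j_i\alpha)_i$ and $(2\lfloor i/2\rfloor\alpha)_i$ consists of $s$ equally spaced angles on the circle. Since $\theta_i-\beta_i=\pm\sin\alpha\sin(j_i\alpha)$, we obtain
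$$
\bar\beta=0,\qquad\|\theta\|^2=\frac s2,\qquad\|\theta-\beta\|^2=\frac s2\sin^2\alpha .
$$
The vector $y$ in (7) therefore gives equality in (5). $\square$

For a numerical example on $1\to2\leftarrow3$, take $\theta=(-4,2,2)$, $y=(0,-3,3)$ and $\lambda=1$. Then $T_1(y)=(-1,-1,2)$ has squared error $18$, while $T_\infty(y)=0$ has squared error $24$.

Scaling and translating the zigzag example makes both $y$ and $\theta$ probability vectors, so the constant is exact for those as well. Theorem 2 also holds when the same fusion penalty $\lambda^F\|D\beta\|_1$ is added to both estimators. Indeed, the identity $|t|=2t_+-t$ turns the fused estimator into $T_{\lambda+2\lambda^F}(y+\lambda^FD^T\mathbf 1)$; for such shifts see Pastukhov (2024).

**Corollary 3.** *The inequality $\|T_\infty(y)-\theta\|\le\|T_\lambda(y)-\theta\|$ holds for all $y$, $\lambda$ and $\theta\in K$ if and only if $G$ is a disjoint union of directed paths. On the square grid with $N\ge6$, the largest ratio of squared errors lies between $cs^2$ and $Cs^2$.*

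**Proof of Corollary 3.** For directed paths, the assertion reflects the pooling structure used by Tibshirani et al. (2011). In the notation of the last proof, write $\beta-\gamma=D^Tu'$ with $u'$ $\infty$-admissible for $\gamma$. If $\gamma_p<\gamma_{p'}$ on an edge, then $u'$ has no flow out of $p$ and none into $p'$. Hence $\beta_p\le\gamma_p<\gamma_{p'}\le\beta_{p'}$, and $u$ also vanishes on this edge. Thus $u+u'$ is $\infty$-admissible for $\gamma$. It follows that $b=\gamma$ and $\|b-\theta\|\le\|\beta-\theta\|$.

For the other assertions, call $W\subseteq\mathcal I$ convex if it contains every point lying between two of its points. An example on a convex set extends to $\mathcal I$ with the same errors. To extend it, choose $M$ large, set $y=\theta=M$ at outside points above some point of $W$, and set $y=\theta=-M$ at the other outside points. The optimal flows extend by zero.

If $G$ is not a union of directed paths, some vertex has two in-neighbours or two out-neighbours. These three vertices form a convex set. The numerical example above, or its mirror image, gives the ratio $4/3$.

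On the grid, let $m=\lfloor N/3\rfloor$ and use the first $2m$ columns and $3m$ rows. For $r=0,\dots,m-1$, put
$$
\theta_{(i,j)}=\begin{cases}r(m-1)+\lceil i/2\rceil,& j=3r+1,\ 3r+2,\\ r(m-1)+m,& j=3r+3.\end{cases}
$$
This isotonic vector consists of strips of constant $2\times2$ tiles, separated by constant rows. Obtain $\beta$ by adding $1$ at the lower right corner of every tile except the last in each strip.

A raised corner is joined to its own tile by a violated edge and to the next tile by a tie. Each constant row is tied to the last tile below it and to the first tile above it, if there is one. Thus (7) applies. We have $\|\beta-\theta\|^2=m(m-1)$. Since $\theta$ takes all the values $1,\dots,m(m-1)+1$, its squared distance from any constant vector is at least $m^3(m-1)^3/12$. This proves the lower bound, and (5) gives the upper bound. $\square$

Taking $\psi=y-\theta$ in these examples proves the first row of the table. We next show that symmetry or lack of correlation reduces the possible gain.

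**Theorem 4.** *Consider any partial order, $\theta\in K$ and $\lambda\ge0$.*

1. *If $\psi$ is symmetric, then $R(\infty)\le4\sqrt{sh}\,R(\lambda)$.*
2. *If $\psi$ has centred, uncorrelated coordinates, then $R(\infty)\le2\sqrt s\,R(\lambda)$.*

**Proof of Theorem 4.** Put $e(z)=T_\lambda(\theta+z)-\theta$ and $g(z)=T_\infty(\theta+z)-\theta$. The penalty vanishes on $K$, so $\|z-e(z)\|\le\|z-g(z)\|$. The projection inequality now gives
$$
\|g(z)\|^2\le\|z\|^2-\|z-g(z)\|^2\le2\langle z,e(z)\rangle .
$$
Consequently,
$$
R(\infty)\le2\big(R(\lambda)\,\mathbb E\|\psi\|^2\big)^{1/2}. \tag{8}
$$
In case 2, preservation of the sum gives
$$
\mathbb E\|\psi\|^2=\mathbb E\langle\mathbf 1,\psi\rangle^2=\mathbb E\langle\mathbf 1,e(\psi)\rangle^2\le sR(\lambda),
$$
and the result follows from (8).

In case 1, equation (2) shows that $z(U)\le\sqrt s\,\|e(z)\|$ for every upper set $U$. Let $A$ be an antichain. Let $U^\pm$ consist of the points strictly above some point of $A$, together with the points $p\in A$ at which $\pm z_p>0$. Both are upper sets, so
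$$
\sum_{p\in A}|z_p|=z(U^+)-z(U^-)\le\sqrt s\,\big(\|e(z)\|+\|e(-z)\|\big).
$$
By symmetry, $\mathbb E\sum_{p\in A}\psi_p^2\le4sR(\lambda)$. An order of height $h$ is a union of $h$ antichains (Mirsky, 1971). Hence $\mathbb E\|\psi\|^2\le4shR(\lambda)$, and (8) applies. $\square$

The first bound is sharp on the diagonal bands
$$
B(N,w)=\{(i,j)\in\{1,\dots,N\}^2:|i-j|\le w\},\qquad1\le w\le N,
$$
with the bimonotone order. The Hasse diagram of a band is the induced grid graph, and $Nw\le s\le3Nw$ and $h=2N-1$. Thus $\sqrt{sh}$ has order $s$ for bounded $w$, and order $s^{3/4}$ on the square grid $w=N$.

**Theorem 5.** *Let $N$ be sufficiently large. On $B(N,w)$, one can choose $\theta\in K$, $\lambda$ and $\psi$ as follows.*

1. *If $w\ge C$, then $\psi$ is symmetric and $R(\infty)/R(\lambda)\ge c\sqrt{sh}$.*
2. *If $w\ge C(\log N)^{3/2}$, then $\psi$ is centred Gaussian and $R(\infty)/R(\lambda)\ge c\sqrt{sh}/(\log s)^6$.*

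We place the noise on short vertical segments along the diagonal. Each segment pushes apart the fitted values on its two sides. Two noise patterns are chosen so that they push equally hard under the penalty and unequally hard under the constraint. The pushes then cancel for $T_\lambda$ but distort $T_\infty$.

**Proof of Theorem 5.**

*Step 1: construction.* In case 1, let $k=1$, $\lambda=2$, and let $\xi_1,\eta$ be independent uniform signs. In case 2, let $k=\lceil15\log s\rceil$, $\lambda=\lceil8\sqrt{\log s}\rceil$, and let $\xi_1,\dots,\xi_k,\eta$ be independent standard Gaussians. In both cases the event
$$
\Omega=\Big\{1\le\max_i|\xi_i|\le\lambda/2,\quad|\eta|\le\lambda/2\Big\}
$$
has probability at least $1-s^{-4}$.

Let $A$ be the sequence formed by $\lambda$ copies of $\xi_1$, then $\lambda$ copies of $-\xi_1$, and so on through $\xi_k,-\xi_k$. The concatenations
$$
\zeta=(A,\eta,A,-\eta,A),\qquad\zeta'=(A,-\eta,A,\eta,A)
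$$
have sum zero and length $H=6k\lambda+2$. By the assumption on $w$, we may suppose that $w\ge20H$. Put
$$
\varepsilon=(sN)^{-1/2},\qquad J=8\big\lceil(N^3/s)^{1/4}\big\rceil,\qquad m=\lfloor N/8\rfloor,\qquad v=\lfloor w/8\rfloor .
$$
Then $m\ge H$ and $mv\ge cs$. Let $L$ be the largest multiple of $J$ with $L(H+1)\le N/3$. Since $J\le16\sqrt N$, we have $L\ge cN/H$.

For $\ell=1,\dots,L$, define the *cell*
$$
Q_\ell=\{i_\ell\}\times\{i_\ell+1,\dots,i_\ell+H\},\qquad i_\ell=\lfloor N/3\rfloor+\ell(H+1).
$$
The union of the cells is a chain. Call $Q_\ell$ *special* if $\ell\equiv J/2\pmod J$. Reading upwards, let $\psi$ equal $\zeta'$ on special cells and $\zeta$ on the other cells. Let $\psi$ vanish elsewhere.

Order the vertices lexicographically, first by column and then by row. Let $\theta_p$ be $\varepsilon$ times the number of cells lying entirely before $p$. The lexicographic order extends $\preceq$, so $\theta\in K$.

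*Step 2: the two patterns balance.* Work on $\Omega$. For a vector $a$ on a chain, let $r=T_\lambda(a)$ be its fit on that chain. By (2),
$$
\sum_p(r_p)_+=\max_S\{a(S)-\lambda\,\partial S\}, \tag{9}
$$
where $\partial S$ is the number of edges leaving $S$. Indeed, $r(S)\ge a(S)-\lambda\,\partial S$ for all $S$, with equality for $S=\{r>0\}$.

The sequence $A$ contains a run of $\lambda$ equal entries, each at least $1$. Mark this run in all three copies of $A$. Adding a marked run to $S$ cannot decrease the objective in (9). If $S$ already meets the run, $\partial S$ does not increase. Otherwise $\partial S$ increases by at most one, while the sum increases by at least $\lambda$. We may therefore restrict (9) to sets containing all three marked runs.

Cut $\zeta$ after the first entry of each marked run. Exchanging the two middle pieces produces $\zeta'$. For the sets just described, both neighbours of each cut belong to $S$, so the exchange preserves the objective. Thus (9) has the same value $F$ for $\zeta$ and $\zeta'$, and $F\le\|\zeta\|_1$.

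From now on, let $r$ denote the chain fit on each cell. By preservation of the sum and range, $|r_p|\le\lambda/2$, and both the positive and negative parts of $r$ have total mass $F$ on every cell.

*Step 3: the penalised risk.* Still on $\Omega$, obtain $\tilde\beta$ from $\theta$ by adding $\varepsilon$ at the cell vertices where $r>0$. Every violated edge of $\tilde\beta$ lies inside a cell. On each cell use the optimal chain flow, whose image under $D^T$ is $\psi-r$. This flow is admissible for $\tilde\beta$, because there $\tilde\beta$ is a nondecreasing function of $r$.

For $\ell<L$, transport the positive part of $r$ on $Q_\ell$ to its negative part on $Q_{\ell+1}$, using any transport plan. Mass starting at $(i_\ell,i_\ell+a)$ moves right to column $i_\ell+a$, up to its destination row, and right to its destination. Along such a route, $\tilde\beta$ equals $\ell\varepsilon$. The routes through any one edge share an origin or a destination, so its load is at most $\lambda/2$.

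It remains to treat the two ends. From each $p\in Q_L$ with $r_p>0$, send the mass $r_p$ along $a$ repetitions of (right, up), followed by $a'$ upward steps. Split the mass equally over $1\le a\le m$ and $1\le a'\le v$. Staircases from different origins are edge-disjoint, and the final ascents add at most $F/m\le\lambda/2$ to any edge. So all loads are at most $\lambda$, and at most $F/(mv)$ is deposited at any vertex.

Supply the negative part of $r$ on $Q_1$ in the same way, tracing routes backwards with left and down steps. The end routes lie where $\tilde\beta=L\varepsilon$ or $\tilde\beta=0$, respectively. All routes stay in the band, because $2H+v\le w$ and $H+m+v<N/3$.

The total flow $u$ is $\lambda$-admissible for $\tilde\beta$, and
$$
\|\tilde\beta-\theta\|^2\le N\varepsilon^2=\frac1s,\qquad\|\psi-D^Tu\|^2\le\frac{2F^2}{mv}.
$$
We have $\mathbb E\|\zeta\|_1^2\le H^2$. The complement of $\Omega$ contributes at most $(\mathbb E\|\psi\|^4)^{1/2}s^{-2}\le2/s$ to the risk. Hence (3) gives
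$$
R(\lambda)\le CH^2/s. \tag{10}
$$

*Step 4: the isotonic risk.* Work on $\Omega\cap\{\eta\ge1\}$, which has probability at least $c$. Put $b=T_\infty(\theta+\psi)$ and $g=b-\theta$. Let $\alpha\in[0,\lambda^2]$ be the largest sum of a terminal segment of $A$. The corresponding maxima for $\zeta$ and $\zeta'$ are $\alpha$ and $\alpha+\eta$. If $\omega_\ell$ is the increase of $b$ along $Q_\ell$, summation by parts yields
$$
\langle\psi,b\rangle\le\alpha\sum_\ell\omega_\ell+\eta\sum_{\ell\text{ special}}\omega_\ell . \tag{11}
$$

We bound these sums by averaging. For $t\le m$, the value of $b$ at the top $p$ of a cell is at most its average over the $tv$ points
$$
p+(a,a+a'),\qquad1\le a\le t,\quad1\le a'\le v .
$$
Likewise, the value at the bottom $p$ of a cell is at least the average over the points $p-(a,a+a')$. On either set, the absolute value of the average of $g$ is at most the norm of its restriction divided by $\sqrt{tv}$.

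Taking $t=m$ at the top of $Q_L$ and the bottom of $Q_1$ gives
$$
\sum_\ell\omega_\ell\le L\varepsilon+C\|g\|/\sqrt s . \tag{12}
$$
At each special cell, take $t=J(H+1)/8$. The averages of $\theta$ on the two sets differ by at most $(J/4+1)\varepsilon\le J\varepsilon/2$. Also $tv\ge cJs/L$, and the sets belonging to the $L/J$ special cells are disjoint. The Cauchy–Schwarz inequality gives
$$
\sum_{\ell\text{ special}}\omega_\ell\le\frac{L\varepsilon}2+\frac{CL\|g\|}{J\sqrt s}. \tag{13}
$$

Let $x$ be the lexicographically nondecreasing vector that starts at zero and jumps by $J\varepsilon$ once in each special cell, just before a terminal segment of largest sum. Then $x\in K$, $\|x-\theta\|\le\sqrt sJ\varepsilon$, and $\langle\psi,x\rangle=(\alpha+\eta)L\varepsilon$. Since $\langle\psi-g,x-b\rangle\le0$,
$$
\langle\psi,x-b\rangle\le\langle g,x-\theta-g\rangle\le\sqrt sJ\varepsilon\|g\| .
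$$
Combine this with (11)–(13) and divide by $\eta\ge1$ to obtain
$$
\frac{L\varepsilon}2\le C\|g\|\Big(\sqrt sJ\varepsilon+\frac{\lambda^2}{\sqrt s}+\frac L{J\sqrt s}\Big)\le C\|g\|\,(N/s)^{1/4}.
$$
As $L\varepsilon\ge c(N/s)^{1/2}/H$, it follows that $R(\infty)\ge c(N/s)^{1/2}/H^2$. By (10), the risk ratio is at least $c\sqrt{sN}/H^4$. Finally, $H=14$ in case 1 and $H\le C(\log s)^{3/2}$ in case 2. $\square$

The last theorem shows that the second bound of Theorem 4 is also sharp. Up to logarithms, it is attained by cell averages on the regular grid.

**Theorem 6.** *There are isotonic signals, penalties, and noise vectors with independent centred Gaussian coordinates of positive variance, such that:*

1. *on an oriented tree with $s=2m^2+m+1$ vertices, for any $m\ge1$, we have $R(\infty)/R(\lambda)\ge c\sqrt s$;*
2. *on every sufficiently large square grid, we have $R(\infty)/R(\lambda)\ge c\sqrt s/(\log s)^5$.*

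**Proof of Theorem 6.** Both risks are continuous in the standard deviations, by the Lipschitz property. We may therefore allow zero variances in the construction and perturb them afterwards.

Put $b=T_\infty(\theta+\psi)$. For a vertex $p_0$ and a number $t$, no flow leaves the set $S=\{p\succeq p_0:b_p\le t\}$. Hence (2) gives
$$
\psi(S)\le\sum_{p\in S}(t-\theta_p). \tag{14}
$$

*The tree.* Take a centre $o$ with $m^2$ leaves below it and $m^2$ leaves above it. Attach a directed path of $m$ further vertices leading out of $o$. Let $\theta=1/m$ at the $m^2$ upper leaves and $\theta=0$ elsewhere. The only noise is a standard Gaussian $\xi$ at $o$. Put $\lambda=1/m$.

If $-m\le\xi\le0$, apply (3) with $\tilde\beta=\theta$ and flow $|\xi|/m^2$ from each lower leaf. If $0<\xi\le m$, raise $\tilde\beta_o$ to $1/m$, send $\xi/m^2$ to each upper leaf, and put flow $\lambda$ on the first edge of the path. In both cases the error is at most $(|\xi|+4)/m$. For $|\xi|>m$, it is at most $|\xi|$. Thus $R(\lambda)\le C/m^2$.

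If $\xi>1$, then (14) with $p_0=o$ and $t=1/(2m)$ forces $b_o>t$. The fit then exceeds $t$ on the whole path, so $R(\infty)\ge c/m$. This proves part 1.

*The grid.* Translate the coordinates so that $(0,0)$ is a central vertex. Put
$$
\lambda=\lceil8\sqrt{\log s}\rceil,\qquad k=\lceil30\log s\rceil,\qquad m=4\lambda^2k,\qquad Q=\{0,1\}\times\{1,\dots,2m\}.
$$
Let $\psi$ be independent standard Gaussian on the two segments
$$
Z_0=\{0\}\times\{1,\dots,m\},\qquad Z_1=\{1\}\times\{m+1,\dots,2m\},
$$
and zero elsewhere. Let $\theta_{(i,j)}=1/N$ if $i\ge2$, or if $i=1$ and $j>2m$. Let $\theta=0$ otherwise.

Divide $Z_1$ into $k$ consecutive blocks of length $4\lambda^2$. Each block independently has sum at most $-2\lambda$ with probability greater than $0.15$. So, with probability at least $1-s^{-4}$, such a block exists and $\|\psi\|_\infty\le\lambda/2$. We first work on this event.

Let $\tilde\beta$ minimise (1), with data $\theta+\psi$, subject to $\tilde\beta=\theta$ outside $Q$. In this auxiliary problem, retain only the edges inside $Q$ and the horizontal edges entering or leaving it. There is an admissible flow on these edges for which (2) holds for all $S\subseteq Q$.

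The set $S=\{\tilde\beta>1/N\}$ has no inflow, and it has outflow at least $\lambda$ in each row that it meets. Rows of $Q$ have two vertices, so $\tilde\beta(S)\le\psi(S)-\lambda|S|/2\le0$. Hence $S$ is empty. The reversed argument applies to $\{\tilde\beta<0\}$. Thus $0\le\tilde\beta\le1/N$.

We claim that $\tilde\beta_{(0,2m)}=0$. Suppose that it is positive, and apply (2) three times.

- We have $\tilde\beta>0$ on $\{0\}\times\{m+1,\dots,2m\}$. Otherwise the positive run above the highest zero would have no noise and no inflow, but a positive sum.
- We have $\tilde\beta>0$ on $Z_1$. The set $S$ of zeros in $Z_1$ has no outflow, and each of its vertices receives $\lambda$ from the left. Thus $0=\tilde\beta(S)\ge\lambda|S|/2$.
- Let $S$ consist of both columns of $Q$ in the rows of a block with sum at most $-2\lambda$. It receives no flow from the left and at most $2\lambda$ from below. Hence $\tilde\beta(S)\le0$, contradicting the first two points.

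This proves the claim. Consequently, none of the omitted edges is violated.

Continue the flow arriving at each $(2,j)$ by $a$ steps right and then $a'$ steps up, split equally over $1\le a,a'\le\lfloor N/4\rfloor$. Supply the flow leaving each $(-1,j)$ from the lower left in the same way. The signal is constant along these routes. Horizontal loads are at most $\lambda$, and vertical loads are at most $2m\lambda/\lfloor N/4\rfloor\le\lambda$. The resulting flow $u$ is admissible on the whole grid, and
$$
\|\tilde\beta-\theta\|^2\le\frac{4m}{s},\qquad\|\psi-D^Tu\|^2\le\frac{4m}{s}+\frac{2(2m\lambda)^2}{\lfloor N/4\rfloor^2}.
$$
The exceptional event contributes at most $2/s$, as before. By (3), $R(\lambda)\le C(\log s)^5/s$.

Finally, consider the event that $\psi(Z_0)>3\sqrt m$ and every initial partial sum on $Z_1$ is at least $-2\sqrt m$. By independence and Kolmogorov's maximal inequality, it has probability at least $c$.

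Apply (14) with $p_0=(0,1)$ and $t=1/(2N)$. Its right side is at most $1$, since only columns $0$ and $1$ contribute positive terms. If $b_{(0,m)}\le t$, then $S$ contains $Z_0$ and meets $Z_1$ in an initial segment. This would give $\psi(S)>\sqrt m\ge1$, a contradiction. So $b>1/(2N)$ in column $0$ from row $m$ upwards. There are at least $N/4$ such vertices, and $\theta$ vanishes on them. Therefore $R(\infty)\ge c/N=c/\sqrt s$, which proves part 2. $\square$

## 4 Conclusions

At a fixed isotonic signal, the limiting error of nearly-isotonic regression is never smaller than that of isotonic regression. The same is true on a chain for every data vector. On other orders the comparison can reverse, and the largest possible ratio of squared errors is exactly $1/\sin^2(\pi/s)$. Polynomial gains persist on the regular bimonotone grid with Gaussian base estimators. The sharp exponents are $3/4$ for general covariance and $1/2$ for diagonal covariance.

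These are worst-case results for the unweighted criterion (1), with a deterministic penalty and specially chosen covariances. We have not determined the exact logarithmic factors in the Gaussian cases, or the size of the gain on the grid when the noise is independent with equal variances. It would also be useful to know how much of the gain a data-driven penalty can retain.
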